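# Adaptive Diagonal Rescaling Gives Optimal Dimension-Free Rates for Matrix-Free Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a matrix-free conic solver can gain from projections onto diagonally rescaled cones. We give a variant of the primal-dual hybrid gradient method (PDHG) in which each diagonal step size is updated from the history of its own coordinate. On a conic program with $m$ constraints, $n$ bounded variables and an arbitrary closed convex cone, it brings every normalized constraint violation and the excess objective value below $\epsilon$ in $O(\epsilon^{-1}\log^{3/2}(mn/\epsilon))$ iterations. An iteration uses two matrix-vector products and one rescaled projection. Conversely, a deterministic method that makes $N$ projections under $r$ successive rescalings needs $rN=\Omega(\epsilon^{-2})$. Our method is therefore optimal up to logarithms, and any method that rescales only once is quadratically slower. Combining the same idea with Burkholder's martingale functions, we solve bilinear saddle-point problems in every $\ell_p$–$\ell_q$ geometry, $1<p,q<\infty$, with $O(1/\epsilon)$ matrix-vector products, independently of the dimension. This bound is also optimal. Mirror-prox attains it only for $p,q\le2$.

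## 1. Introduction

A conic program optimizes a linear function over those points of a convex cone that satisfy a system of linear equations. Linear, second-order cone, exponential cone and semidefinite programs have this form, with applications ranging from market equilibria to regression and portfolio selection. The largest instances are beyond the reach of matrix factorizations. They are increasingly solved by matrix-free methods such as PDHG, which use the constraint matrix only through products with vectors.

The solver PDCS of Lin et al. (2025) shows that this approach is competitive on general conic programs. It rescales the variables by an arbitrary positive diagonal matrix, even when this deforms the cone, and its authors show that deformed second-order and exponential cones still admit cheap projections. In their ablation study, PDCS solves 61 of 62 instances. It solves 45 without the rescaling, and 49 without the adaptive primal weight that balances the primal and dual steps.

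The convergence theory of PDCS does not account for these gains. It bounds a Euclidean residual in terms of the Euclidean distance to a solution, which is of order $\sqrt n$ when the coordinates are of order one. The solver, however, stops on $\ell_\infty$ residuals. We ask whether rescaling can remove the dimension from the iteration count for this criterion, and how often the rescaling must then change. Our contributions are as follows.

(a) **A rescaling rule with a guarantee.** We add two coordinatewise updates to PDHG. A primal step size shrinks when its variable moves, and a dual step size grows with its multiplier. The resulting $O(1/N)$ rate depends only logarithmically on the dimensions and does not involve a dual solution, so no primal weight has to be tuned.

(b) **A matching lower bound.** With $N$ projections and $r$ rescalings, the worst-case residual is $\Omega(1/\sqrt{rN})$. Rescaling once, or a logarithmic number of times, cannot give the optimal rate on general cones.

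(c) **Optimal rates in all $\ell_p$ norms.** We determine the dimension-free matrix-vector complexity of bilinear saddle-point problems for all $1<p,q<\infty$. The upper bound extends to arbitrary norms through their UMD (unconditional martingale differences) constants. These constants are logarithmic for the spectral and trace norms of semidefinite programming.

Our results assume known bounds on the variables and exact projections. We report no numerical experiments.

### 1.1. Related literature

**PDHG and rescaling for conic programs.** Chambolle and Pock (2011) prove the ergodic rate of PDHG, and Pock and Chambolle (2011) introduce fixed diagonal step sizes. Xiong and Freund (2026) and Ding et al. (2026) analyze conic programs in Euclidean geometry. Several recent solvers allow only rescalings that preserve the cone (Chen et al. 2026, Li et al. 2026).

**Bilinear problems in non-Euclidean norms.** Mirror-prox (Nemirovski 2004) needs a strongly convex regularizer, which costs a factor $n^{1/2-1/p}$ on the $\ell_p$ ball for $p>2$. For general smooth convex minimization, a loss in this range is unavoidable (Guzmán and Nemirovski 2015). When $p,q\ge2$, Grothendieck-type factorization provides a good fixed rescaling, which must be computed from $A$ (see Pisier 2012).

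The closest earlier result is due to Sherman (2017), who obtains $\widetilde O(1/\epsilon)$ iterations for box-simplex games by area convexity. Jambulapati and Tian (2023) sharpen the method and extend it to box-spectraplex games. Sherman's regularizer is a changing diagonal quadratic in the primal variable, and for explicitly given linear programs the exponent in our Theorem 1 is his. These methods multiply by the matrix $|A|$ of absolute values, which is unavailable when $A$ is given as an operator. Our methods use only $A$ and $A^\top$, and their bounds involve the operator norm of $A$ itself. To our knowledge, no dimension-free $O(1/N)$ bound in this norm was known for $1<q<2<p<\infty$, even for explicit matrices.

**Adaptive step sizes.** Our primal update is, up to constants, that of Ene et al. (2021), whose bounds for variational inequalities grow polynomially with the dimension. Our dual update resembles a coordinatewise version of the distance-based step of Ivgi et al. (2023). Foster et al. (2017) brought Burkholder functions into online learning to bound regret by the Rademacher complexity of the gradients. We use these functions to control the movement of the iterates.

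**Lower bounds.** Klein and Young (2015) prove $\epsilon^{-2}$ lower bounds for methods based on linear optimization oracles. Our resisting-oracle argument, in the style of Nemirovski and Yudin (1983), treats projection oracles with a changing metric. At the endpoint $p=q=1$, fewer than $1/\epsilon$ products suffice up to logarithms (Karmarkar et al. 2025).

### 1.2. Outline

Section 2 states the problem and the identity behind our upper bounds. Section 3 presents the rescaled method, Section 4 the lower bound, and Section 5 the results for other norms. Section 6 concludes. Proofs are in the appendices.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $p'=p/(p-1)$. The norm $\|A\|_{\infty\to\infty}$ is the largest $\ell_1$ norm of a row. For a sequence $x^k$, let $\Delta x^k=x^{k+1}-x^k$ and $\bar x=\frac1N\sum_{k=1}^Nx^k$. The symbol $\circ$ and quotients of vectors act coordinatewise. For a positive vector $d$ and a closed convex set $\mathcal S$, the *rescaled projection* is
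$$\operatorname{Proj}^d_{\mathcal S}(z)=\operatorname*{argmin}_{x\in\mathcal S}\sum_jd_j(x_j-z_j)^2 .$$
After a change of variables, this is the Euclidean projection onto $\operatorname{diag}(\sqrt d)\,\mathcal S$.

## 2. Preliminaries of Bounded Conic Programs and PDHG

We consider
$$\mathrm{OPT}=\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X:=\mathcal K\cap[l,u],\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $\mathcal K$ is a closed convex cone, and the bounds are finite. We assume that (1) is feasible and denote its solution set by $\mathcal X^*$. If the model has no bounds, any box containing a solution may be added. After a preliminary rescaling, we may assume
$$u_j-l_j\le1\ \text{ for all }j,\qquad\|A\|_{\infty\to\infty}\le1,\qquad\|c\|_1\le1.\tag{2}$$
This step needs only an upper bound on the row norms. The Lagrangian and the dual function are
$$\mathcal L(x,y)=\langle c,x\rangle+\langle y,b-Ax\rangle,\qquad\mathcal D(y)=\min_{x\in\mathcal X}\mathcal L(x,y)\le\mathrm{OPT}.$$

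### 2.1. PDHG with fixed step sizes

PDHG moves $x$ against $g^k$ and then moves $y$ along $h^k$, where
$$g^k=c-A^\top y^k,\qquad h^k=b-A(2x^{k+1}-x^k).\tag{3}$$
With scalar step sizes, $x^{k+1}$ is the Euclidean projection of $x^k-\tau g^k$ onto $\mathcal X$, and $y^{k+1}=y^k+\sigma h^k$. The factor $\sqrt n$ in its analysis cannot be removed.

**Example 1.** Index $x\in[0,1]^n$ by the nodes of a complete binary tree of height $H$. Let $c=0$, and impose $x_{\rm root}=1$ and $\frac12x_v-\frac14(x_{v0}+x_{v1})=0$ at each internal node $v$. The all-ones vector is feasible. If $\|Ax-b\|_\infty\le1/(4H+2)$, then the mean of $x$ over the leaves is at least $1/2$, so $\|x\|\ge\sqrt{n/8}$.

Start PDHG at zero with $\tau\sigma\|A\|^2\le1/2$. Its iteration map is nonexpansive in the norm given by
$$\|(x,y)\|_M^2=\|x\|^2/\tau+2\langle y,Ax\rangle+\|y\|^2/\sigma\ge\|x\|^2/(2\tau).$$
The first step has length $\sqrt\sigma$ in this norm, so $\|x^k\|\le k\sqrt{2\tau\sigma}\le k$. Thus $\Omega(\sqrt n)$ iterations are needed, whatever the ratio $\tau/\sigma$. The step bounds in Appendix A of Lin et al. (2025) give the same conclusion for their restarted Halpern method. Algorithm 1 below needs $O(\log^{5/2}n)$ iterations.

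Our upper bounds start from the following standard identity, which does not depend on how the steps are chosen.

**Lemma 1.** *Let $x^k,y^k$ be arbitrary sequences and define $g^k,h^k$ by (3). For any $x,y$, put $\Phi^k=\langle y^k-y,A(x^k-x)\rangle$. Then*
$$
\begin{aligned}
\sum_{t<k}\big[\mathcal L(x^{t+1},y)-\mathcal L(x,y^{t+1})\big]={}&\sum_{t<k}\langle g^t,x^{t+1}-x\rangle+\sum_{t<k}\langle h^t,y-y^{t+1}\rangle\\
&+\Phi^0-\Phi^k-\sum_{t<k}\langle\Delta y^t,A\Delta x^t\rangle .
\end{aligned}\tag{4}
$$

The usual step-size condition absorbs each term $\langle\Delta y^t,A\Delta x^t\rangle$ within its own iteration. We control only the total, summing first over time and then over coordinates. Individual iterations of our methods may violate the usual condition.

## 3. PDHG with Adaptive Diagonal Rescaling

Algorithm 1 is PDHG with primal step sizes $1/d_j^k$ and dual step sizes $\eta s_i^k$. The weight $d_j$ grows exponentially in the accumulated squared movement of $x_j$. The scale $s_i$ dominates both the size and the root squared movement of $y_i$.

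**Algorithm 1: PDHG with adaptive diagonal rescaling**

**Input:** $x^0\in\mathcal X$, iteration count $N$, objective tolerance $\delta\in(0,1]$.

**Initialize:** $\Lambda=\log(8\max\{m,n\}/\delta)$, $\eta=1/(10\sqrt\Lambda)$, $y^0=0$, $d_j^0=N\delta/(2n)$, $s_i^0=\eta N\delta/m$.

**For** $k=0,\dots,N-1$:

1. $x^{k+1}=\operatorname{Proj}_{\mathcal X}^{d^k}\big(x^k-(c-A^\top y^k)/d^k\big)$
2. $y^{k+1}=y^k+\eta\,s^k\circ\big(b-A(2x^{k+1}-x^k)\big)$
3. $d_j^{k+1}=d_j^k\big(1+\tfrac12(\Delta x_j^k)^2\big)$ for all $j$
4. $s_i^{k+1}=\max\big\{\sqrt{(s_i^k)^2+(\Delta y_i^k)^2},\ |y_i^{k+1}|\big\}$ for all $i$

**Return** $(\bar x,\bar y)$.

**Theorem 1.** *Suppose that (1) is feasible and satisfies (2).*

*(a) The output of Algorithm 1 satisfies $\bar x\in\mathcal X$ and*
$$\|A\bar x-b\|_\infty\le\frac{17\Lambda^{3/2}}N,\qquad\langle c,\bar x\rangle\le\mathcal D(\bar y)+\delta\le\mathrm{OPT}+\delta .$$

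*(b) Suppose further that, for a known $\gamma\in(0,1]$ and all $x\in\mathcal X$,*
$$\gamma\operatorname{dist}_\infty(x,\mathcal X^*)\le\|Ax-b\|_\infty+\max\{\langle c,x\rangle-\mathrm{OPT},0\}.$$
*Then restarting Algorithm 1 on shrinking boxes finds a point within $\ell_\infty$ distance $\epsilon\le1/2$ of $\mathcal X^*$ in $O\big(\gamma^{-1}\log^{3/2}(2mn/\gamma)\log(1/\epsilon)\big)$ iterations.*

The proof is in Appendix A.

Part (a) needs no constraint qualification, and the dual optimum need not be attained. If a dual solution $y^*$ exists, then also $\langle c,\bar x\rangle\ge\mathrm{OPT}-\|y^*\|_1\|A\bar x-b\|_\infty$. When $l<u$ and each variable and row is normalized exactly, the guarantee reads
$$|(A\bar x-b)_i|\le\frac{17\Lambda^{3/2}}N\sum_j|A_{ij}|(u_j-l_j)$$
in the original data. It is thus independent of the units of the variables and constraints.

Line 1 separates over the blocks of a product cone. Nonnegative blocks need only clipping, and exponential blocks give problems in three variables. For second-order cones, the scalar root-finding of Lin et al. (2025) extends to the presence of bounds. Below, clip denotes projection onto the bounds of the relevant coordinate.

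**Proposition 1.** *Let $\mathcal S$ be a nonempty intersection of $\{(x_0,x):\|x\|\le x_0\}$ with a box in which, without loss of generality, $l_0\ge0$. Given $(z_0,z)$ and weights $(d_0,d)$, define for $\lambda\ge0$*
$$x_j(\lambda)=\operatorname{clip}\frac{d_jz_j}{d_j+\lambda},\qquad x_0(\lambda)=\operatorname{clip}\Big(z_0+\frac{\lambda\|x(\lambda)\|}{d_0}\Big).$$
*Then $F(\lambda)=\|x(\lambda)\|-x_0(\lambda)$ is continuous and nonincreasing. The rescaled projection of $(z_0,z)$ onto $\mathcal S$ is $(x_0(\lambda),x(\lambda))$ at the least $\lambda$ with $F(\lambda)\le0$, or the limit as $\lambda\to\infty$ if there is none.*

The proof is in Appendix D.

## 4. How Often the Cone Must Be Rescaled

Consider a deterministic method that knows $A,b,c,l,u$ and has unlimited computing power, but accesses $\mathcal K$ only by queries. A query specifies $z$ and $d>0$ and returns either $\operatorname{Proj}^d_{\mathcal K}(z)$ or $\operatorname{Proj}^d_{\mathcal X}(z)$, as the method chooses. The method must output a point of $\mathcal X$.

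We say that it uses *$r$ rescalings* if its queries split into $r$ consecutive phases with $d$ constant in each. Multiplying $d$ by a scalar does not change the projection, so scalar step sizes and primal weights can be changed freely. PDCS uses one rescaling.

**Theorem 2.** *Let $1\le r\le N$. For every such method with at most $N$ queries and $r$ rescalings, there is a feasible instance of (1) satisfying (2), with a polyhedral cone and $m,n=O(N^2)$, on which the output has*
$$\|Ax-b\|_\infty\ge\frac1{16\sqrt{rN}} .$$

The proof is in Appendix B.

Taking $r=N$ shows that Theorem 1(a) is optimal up to the factor $\Lambda^{3/2}$. Taking $r=1$ shows that every rescaling fixed in advance from the data requires $\Omega(\epsilon^{-2})$ projections. Moreover, a method with $\widetilde O(1/\epsilon)$ projections must rescale $\widetilde\Omega(1/\epsilon)$ times. The theorem concerns methods that work for all cones, and it does not restrict a method designed for one known cone.

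## 5. Optimal Rates in Other Norms

Let $E$ and $F$ be $\mathbb R^n$ and $\mathbb R^m$ with arbitrary norms. Let $\mathcal X$ and $\mathcal Y$ be compact convex subsets of their unit balls that contain the origin, and suppose that
$$|\langle y,Ax\rangle|\le\|x\|_E\|y\|_F\quad\text{for all }x,y.\tag{5}$$
We measure accuracy by $\operatorname{gap}(x,y)=\max_{\mathcal Y}\mathcal L(x,\cdot)-\min_{\mathcal X}\mathcal L(\cdot,y)$. For a conic program, $E$ measures the size of the solution and the dual norm of $F$ measures the residual.

For $1<p<\infty$, let $p^*=\max\{p,p'\}$, $\beta_p=p^*-1$ and $\alpha_p=p(1-1/p^*)^{p-1}$. Burkholder's function is
$$U_p(z,v)=\alpha_p\,(v-\beta_p|z|)\,(|z|+v)^{p-1},\qquad z\in\mathbb R,\ v\ge0.$$
We evaluate it at a coordinate $z$ and its root squared movement $v$. For $z\ne0$, the derivative $\psi_p=-\partial U_p/\partial z$ is
$$
\psi_p(z,v)=\alpha_p\,p\,\beta_p\operatorname{sign}(z)\,(|z|+v)^{p-2}\cdot
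\begin{cases}|z|,&p\ge2,\\ |z|+(2-p)v,&p<2.\end{cases}\tag{6}
$$

**Algorithm 2: The primal-dual method for $E=\ell_p^n$ and $F=\ell_q^m$**

**Initialize:** $x^0=0$, $y^0=0$, $\lambda=103\beta_p\beta_q$.

**For** $k=0,\dots,N-1$:

1. Put $v_j^k=\big(\sum_{t<k}(\Delta x_j^t)^2\big)^{1/2}$, and let $\varphi_j^k$ be an antiderivative of $z\mapsto\psi_p\Big(z,\sqrt{(v_j^k)^2+(z-x_j^k)^2}\Big)$.
2. Let $x^{k+1}$ minimize $\langle g^0+\dots+g^k,x\rangle+\lambda\beta_p^{-p}\sum_j\varphi_j^k(x_j)$ over $\mathcal X$.
3. Compute $y^{k+1}$ in the same way, with $\mathcal Y,q,y^t,-h^t$ in place of $\mathcal X,p,x^t,g^t$.

**Return** $(\bar x,\bar y)$.

We show that each $\varphi_j^k$ is convex, so each step minimizes a separable convex function. For $p\ge2$, the step is a rescaled projection whose weights, proportional to $(|x_j^{k+1}|+v_j^{k+1})^{p-2}$, are determined implicitly.

For a general norm, the *UMD constant* $\beta_p(E)\ge1$ is the least $\beta$ such that
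$$\mathbb E\Big\|\sum_k\varepsilon_k\zeta_k\Big\|_E^p\le\beta^p\,\mathbb E\Big\|\sum_k\zeta_k\Big\|_E^p\tag{7}$$
for all finite, finitely valued martingale difference sequences $\zeta_k$ in $E$ and all predictable multipliers $\varepsilon_k\in[-1,1]$ (see Hytönen et al. 2016, Chapter 4).

**Theorem 3.** *Let $1<p,q<\infty$ and assume (5).*

*(a) If $E=\ell_p^n$ and $F=\ell_q^m$, then Algorithm 2 gives $\operatorname{gap}(\bar x,\bar y)\le515\beta_p\beta_q/N$.*

*(b) For arbitrary $E$ and $F$, a deterministic method using $N$ products with each of $A$ and $A^\top$ attains a gap of at most $515\beta_p(E)\beta_q(F)/N$.*

*(c) There is $c_{p,q}>0$ such that every deterministic method that accesses $A$ through $N$ such products has gap at least $c_{p,q}/N$ on some instance over the unit balls of $\ell_p^n$ and $\ell_q^m$, in sufficiently high dimension.*

The proof is in Appendix C.

Parts (a) and (c) show that the dimension-free complexity is $\Theta_{p,q}(1/\epsilon)$. The endpoints $1$ and $\infty$ each cost a logarithmic factor in the upper bound, by choosing $p^*$ of order $\log n$.

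For example, let $A$ be invertible and let $\kappa_p$ be a known bound on $\|A\|_{p\to p}\|A^{-1}\|_{p\to p}$. Part (a) with $q=p'$ halves the $\ell_p$ residual of $Ax=b$ in $O(\beta_p^2\kappa_p)$ products. Hence linear systems can be solved with $O_p(\kappa_p\log(1/\epsilon))$ products for every $1<p<\infty$.

The Schatten class $S_p$ has $\beta_p(S_p)=O(\beta_p)$ (Randrianantoanina 2002). Part (b) therefore gives $\widetilde O(1/\epsilon)$ products for semidefinite programs in which both the solution and the residual are measured in the spectral norm. Part (b) counts only products, and we do not claim that its other operations are efficient.

## 6. Conclusions

Projections onto diagonally rescaled cones reduce the dimension-free complexity of conic programming in the $\ell_\infty$ criterion from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, up to logarithms. The full gain requires frequent rescaling, and two coordinatewise updates added to PDHG attain it. Controlling the accumulated movement of the iterates also gives the optimal rate for bilinear problems in all $\ell_p$ norms with $1<p<\infty$. Removing the need for variable bounds, finding efficient steps for spectral norms, and testing the rule in a GPU solver remain open.

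## References

Burkholder DL (1991) Explorations in martingale theory and its applications. *Lecture Notes in Mathematics* 1464:1–66.

Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40:120–145.

Chen K, Sun D, Yuan Y, Zhang G, Zhao X (2026) Recent developments in HPR methods for large-scale convex composite quadratic programming. arXiv:2611.01887.

Ding L, Lu H, Yang J (2026) On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

Ene A, Nguyen HL, Vladu A (2021) Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*.

Foster DJ, Rakhlin A, Sridharan K (2017) ZigZag: A new approach to adaptive online learning. *COLT*.

Guzmán C, Nemirovski A (2015) On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31:1–14.

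Hytönen T, van Neerven J, Veraar M, Weis L (2016) *Analysis in Banach Spaces, Volume I* (Springer).

Ivgi M, Hinder O, Carmon Y (2023) DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*.

Jambulapati A, Tian K (2023) Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*.

Karmarkar I, O'Carroll L, Sidford A (2025) Solving zero-sum games with fewer matrix-vector products. *FOCS*.

Klein P, Young NE (2015) On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44:1154–1172.

Latała R, Oleszkiewicz K (1994) On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109:101–104.

Li H, Liu H, Ge D, Ye Y (2026) A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs. arXiv:2607.17933.

Lin Z, Xiong Z, Ge D, Ye Y (2025) A practical GPU-enhanced matrix-free primal-dual method for large-scale conic programs. arXiv:2505.00311.

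Lindenstrauss J, Tzafriri L (1979) *Classical Banach Spaces II* (Springer).

Nemirovski A (1992) Information-based complexity of linear operator equations. *J. Complexity* 8:153–175.

Nemirovski A (2004) Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15:229–251.

Nemirovski A, Yudin D (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Pisier G (2012) Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49:237–323.

Pock T, Chambolle A (2011) Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*.

Randrianantoanina N (2002) Non-commutative martingale transforms. *J. Funct. Anal.* 194:181–212.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Sherman J (2017) Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.

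Xiong Z, Freund RM (2026) Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097.

## Appendix A. Convergence of Algorithm 1

### A.1. Proof of Lemma 1

The $t$-th summand on the left of (4) equals
$$\langle c-A^\top y^{t+1},x^{t+1}-x\rangle+\langle b-Ax^{t+1},y-y^{t+1}\rangle .$$
Substitute $c-A^\top y^{t+1}=g^t-A^\top\Delta y^t$ and $b-Ax^{t+1}=h^t+A\Delta x^t$. The terms that do not involve $g^t$ or $h^t$ are
$$-\langle\Delta y^t,A(x^{t+1}-x)\rangle-\langle y^{t+1}-y,A\Delta x^t\rangle=\Phi^t-\Phi^{t+1}-\langle\Delta y^t,A\Delta x^t\rangle .$$
Summing over $t$ gives (4). ∎

### A.2. Estimates for the two updates

Let $V^k=\max_j\sum_{t<k}(\Delta x_j^t)^2$. By (2), $V^{k+1}\le V^k+1$.

**Lemma 2.** *For all $x\in\mathcal X$ and $k\le N$,*
$$\sum_{t<k}\langle g^t,x^{t+1}-x\rangle\le\|d^0\|_1-\tfrac12\|d^k\|_1,\qquad V^k\le\tfrac52\max_j\log\frac{d_j^k}{d_j^0}.$$

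*Proof.* Put $e_j^t=(x_j-x_j^t)^2\in[0,1]$. The optimality condition of the projection gives
$$\langle g^t,x^{t+1}-x\rangle\le\tfrac12\sum_jd_j^t\big(e_j^t-e_j^{t+1}-(\Delta x_j^t)^2\big).$$
Since $d_j^t$ is nondecreasing in $t$,
$$\sum_{t<k}d_j^t(e_j^t-e_j^{t+1})\le d_j^0e_j^0+\sum_{t<k}(d_j^{t+1}-d_j^t)e_j^{t+1}\le d_j^k .$$
Line 3 gives $\sum_{t<k}d_j^t(\Delta x_j^t)^2=2(d_j^k-d_j^0)$, and the first bound follows. The second follows from Line 3 and $\log(1+\theta/2)\ge\theta\log(3/2)\ge2\theta/5$ for $\theta\in[0,1]$. ∎

**Lemma 3.** *For every $i$ and $k\le N$:*

*(i) $|y_i^k|\le s_i^k$ and $\sum_{t<k}(\Delta y_i^t)^2\le(s_i^k)^2$.*

*(ii) $2\eta\sum_{t<k}h_i^ty_i^{t+1}\ge s_i^k-s_i^0$.*

*(iii) $\eta\,\big|\sum_{t<k}h_i^t\big|\le1+(1+2\eta)\log(s_i^k/s_i^0)$.*

*Proof.* We drop the index $i$. Part (i) is immediate from Line 4.

For (ii), use $\eta h^t=\Delta y^t/s^t$ and $2y^{t+1}\Delta y^t=(y^{t+1})^2-(y^t)^2+(\Delta y^t)^2$. Summation by parts, with $y^0=0$, gives
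$$2\eta\sum_{t<k}h^ty^{t+1}=\frac{(y^k)^2}{s^k}+\sum_{t<k}\Big[(y^{t+1})^2\Big(\frac1{s^t}-\frac1{s^{t+1}}\Big)+\frac{(\Delta y^t)^2}{s^t}\Big].$$
Both terms in the bracket are nonnegative. If $s^{t+1}=|y^{t+1}|$, the first is at least $s^{t+1}-s^t$. Otherwise $(\Delta y^t)^2=(s^{t+1})^2-(s^t)^2$, and the second is at least $s^{t+1}-s^t$. This proves (ii).

For (iii), feasibility and (2) give $\|b-Ax^{t+1}\|_\infty\le1$ and $\|A\Delta x^t\|_\infty\le1$, so $|h^t|\le2$. Hence $s^{t+1}\le s^t+|\Delta y^t|\le(1+2\eta)s^t$. Summation by parts and (i) give
$$\eta\Big|\sum_{t<k}h^t\Big|=\Big|\frac{y^k}{s^k}+\sum_{t<k}y^{t+1}\Big(\frac1{s^t}-\frac1{s^{t+1}}\Big)\Big|\le1+\sum_{t<k}\Big(\frac{s^{t+1}}{s^t}-1\Big).$$
Now apply $\theta-1\le\theta\log\theta$ to each ratio $\theta=s^{t+1}/s^t$. ∎

### A.3. Proof of Theorem 1

Apply (4) with $y=0$ and any $x\in\mathcal X$. Then $\Phi^0=0$ and $|\Phi^k|\le\|s^k\|_1$. The Cauchy–Schwarz inequality over time and Lemma 3(i) give
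$$\Big|\sum_{t<k}\langle\Delta y^t,A\Delta x^t\rangle\Big|\le\sum_{i,j}|A_{ij}|\,s_i^k\sqrt{V^k}\le\|s^k\|_1\sqrt{V^k}.$$
Since $\|d^0\|_1=\|s^0\|_1/(2\eta)=N\delta/2$, Lemmas 2 and 3(ii) yield
$$\sum_{t<k}\big[\langle c,x^{t+1}\rangle-\mathcal L(x,y^{t+1})\big]+\tfrac12\|d^k\|_1+\Big(\frac1{2\eta}-1-\sqrt{V^k}\Big)\|s^k\|_1\le N\delta.\tag{8}$$

We show by induction that $V^k\le\frac52\Lambda$. This holds for $k=0$. If it holds for $k-1$, then $V^k\le3\Lambda$ because $\Lambda>2$. Therefore $1+\sqrt{V^k}\le\frac52\sqrt\Lambda=1/(4\eta)$.

Take $x$ feasible in (8). Each summand is then $\langle c,x^{t+1}-x\rangle\ge-1$, so
$$\tfrac12\|d^k\|_1+\frac{\|s^k\|_1}{4\eta}\le2N.$$
It follows that $d_j^k/d_j^0\le8n/\delta$ and $s_i^k/s_i^0\le8m/\delta$. Lemma 2 gives $V^k\le\frac52\Lambda$, which closes the induction.

In particular, the terms after the sum in (8) are nonnegative. Taking $k=N$, dividing by $N$ and maximizing over $x\in\mathcal X$ gives $\langle c,\bar x\rangle-\mathcal D(\bar y)\le\delta$. Also $\sum_{t<N}h^t=N(b-A\bar x)-A(x^N-x^0)$, so Lemma 3(iii) gives
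$$N\|A\bar x-b\|_\infty\le1+10\sqrt\Lambda+10\Lambda^{3/2}+2\Lambda\le17\Lambda^{3/2}.$$
This proves (a).

For (b), suppose that $\hat x\in\mathcal X$ has $\operatorname{dist}_\infty(\hat x,\mathcal X^*)\le\rho$, which holds initially with $\rho=1$. Adding the bounds $\|x-\hat x\|_\infty\le\rho$ does not change the optimal value, and the new problem satisfies (2) in the variable $x/(2\rho)$. Apply (a) with $\delta=\gamma/8$ and $N=\lceil136\Lambda^{3/2}/\gamma\rceil$. In the original variable, the residual and the excess objective value of the output are each at most $\gamma\rho/4$. Its distance to $\mathcal X^*$ is therefore at most $\rho/2$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves (b). ∎

## Appendix B. Proof of the Lower Bound

We use the following fact. A subspace of $\mathbb R^J$ defined by at most $k$ linear equations contains a vector of $\ell_\infty$ norm at most one with at least $|J|-k$ coordinates equal to $\pm1$. Indeed, any vertex of its intersection with the cube has this property.

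*Proof of Theorem 2.* We may assume that the method makes exactly $N$ queries. Append one more, which projects its output onto $\mathcal X$ with the last weights used. There are then $T=N+1$ queries in at most $r$ phases.

**The data.** Let $m=13T^2$ and $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Set $Ax=(x'-x'')/2$, $b=0$ and $c=0$. The bounds are $x_0=1$ and $|x_j'|,|x_j''|\le1/2$, so (2) holds. For $v,f\in\mathbb R^m$, write $\hat v=(0,v,0)$ and $\check f=(0,f,f)$, and let $e_0=(1,0,0)$. Note that $A\check f=0$.

**The answers.** Let query $t$ have point $z_t$ and diagonal weight matrix $D_t$. Call the sum of the weights of $x_j'$ and $x_j''$ the weight of the index $j$. At the start of each phase, reserve a set $I$ of $6T$ unused indices of least weight. At each query $t$, reserve a further set $J_t$ of $7T$ unused indices. At most $13T^2$ indices are reserved in total. Every index of $J_t$ weighs at least as much as every index of the current $I$.

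Let $p_s$ be the answer to an earlier query $s$, and put $w_s=D_s(z_s-p_s)$. Choose $v_t$ supported on $I$ and $f_t$ supported on $J_t$, both of $\ell_\infty$ norm at most one, such that

- $\hat v_t$ and $\check f_t$ are orthogonal to $D_tz_t$ and to $w_1,\dots,w_{t-1}$;
- $\hat v_t$ is orthogonal to $\hat v_s$ and to $D_t\hat v_s$ for all $s<t$.

These are at most $3T$ equations on $v_t$ and at most $T$ on $f_t$. By the fact above, we can require that $v_t$ has at least $3T$ entries $\pm1$ and that $f_t$ has at least $6T$. Consequently
$$\|v_t\|^2\ge3T,\qquad\langle\check f_t,D_t\check f_t\rangle\ge\langle\hat v_t,D_t\hat v_t\rangle.\tag{9}$$
Define
$$P_t=e_0+\tfrac14\big(\hat v_t+\check f_t+2\check f_1+\dots+2\check f_{t-1}\big).$$
Answer the query with the rescaled projection $p_t$ of $z_t$ onto the conic hull of $P_1,\dots,P_t$ if $\mathcal K$ was requested, and onto their convex hull if $\mathcal X$ was requested.

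**The cone.** After all queries, set $P_{T+1}=e_0+\frac12\sum_{t\le T}\check f_t$, and let $\mathcal K$ be the conic hull of $P_1,\dots,P_{T+1}$. All these points lie in the box and have $x_0=1$, so $\mathcal X$ is their convex hull. The instance is feasible because $AP_{T+1}=0$.

**Consistency.** Write $p_t=\sum_{s\le t}\mu_sP_s$ with $\mu_s\ge0$. The orthogonality conditions and the disjointness of the reserved sets give
$$\langle w_t,\hat v_t\rangle=-\tfrac14\mu_t\langle\hat v_t,D_t\hat v_t\rangle,\qquad\langle w_t,\check f_t\rangle=-\tfrac14\mu_t\langle\check f_t,D_t\check f_t\rangle .$$
For $s>t$, the vector $4(P_s-P_t)$ equals $\check f_t-\hat v_t$ plus a combination of later vectors $\hat v$ and $\check f$, which are orthogonal to $w_t$. By (9),
$$\langle w_t,P_s\rangle\le\langle w_t,P_t\rangle\quad\text{for all }s>t.$$
The optimality conditions for $p_t$ state that $\langle w_t,P_s\rangle\le\langle w_t,p_t\rangle$ for $s\le t$, with $\langle w_t,p_t\rangle=0$ in the conic case. They therefore hold for all $s\le T+1$. Every answer is thus correct for the final instance, and the method makes the same queries when run on it.

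**The residual.** The output $x$ lies in $\mathcal X$, so it equals its projection $p_T$. Hence $x=\sum_{t\le T}\mu_tP_t$ with $\sum_t\mu_t=1$, and $8Ax=\sum_t\mu_tv_t$. The vectors $v_t$ are orthogonal, so (9) gives $\|8Ax\|^2\ge3T\sum_t\mu_t^2\ge3$. This vector has at most $6Tr$ nonzero entries. Therefore
$$\|Ax-b\|_\infty\ge\frac1{8\sqrt{2Tr}}\ge\frac1{16\sqrt{rN}}.\qquad∎$$

## Appendix C. Proof of Theorem 3

We use four published results. Here $\sigma_t$ denote independent uniform random signs.

**(F1)** (Burkholder 1991, Section 2.) We have $U_p(z,v)\ge v^p-\beta_p^p|z|^p$. For $w,e$ in a Hilbert space with $\|e\|\le1$, the function $\theta\mapsto U_p(z+\theta,\|w+\theta e\|)$ is concave.

**(F2)** (Krivine's theorem; Lindenstrauss and Tzafriri 1979, Theorem 1.f.14.) Every operator $A$ between real Banach lattices satisfies $\|(\sum_t|Ax_t|^2)^{1/2}\|\le K_G\|A\|\,\|(\sum_t|x_t|^2)^{1/2}\|$ in the lattice norms, where $K_G<2$.

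**(F3)** (Latała and Oleszkiewicz 1994.) In every normed space, $\mathbb E\|\sum_t\sigma_tx_t\|^2\le2\,(\mathbb E\|\sum_t\sigma_tx_t\|)^2$.

**(F4)** (Nemirovski 1992.) There is $c_0>0$ with the following property. For every deterministic method using $N$ products with $A_0$ and $A_0^\top$ in sufficiently high dimension, there are $A_0$ and $b_0=A_0u^*$, with $\|A_0\|\le1$ and $\|u^*\|\le1$, on which its output $u$ has $\|A_0u-b_0\|\ge c_0/N$.

### C.1. A common estimate

Let $x^0=0$, $y^0=0$, $G^k=\sum_{t<k}g^t$, $\beta,\beta'\ge1$ and $\lambda=103\beta\beta'$. Suppose that there are convex functions $\Psi_k$, subgradients $\xi^k\in\partial\Psi_k(x^k)$ and numbers $S_k\ge0$ such that, for all $x\in\mathcal X$:

- (P1) $\langle G^k+\xi^k,x-x^k\rangle\ge0$.
- (P2) $\Psi_{k+1}(x^{k+1})\ge\Psi_k(x^k)+\langle\xi^k,\Delta x^k\rangle$.
- (P3) $\Psi_k(x)-\Psi_0(0)\le\lambda\big(2-(S_k/\beta)^p\big)$.
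- (P4) $S_0=0$ and $S_{k+1}\le S_k+2$.

Suppose that the dual iterates satisfy the same conditions with $-h^t,S_k',\beta',q$, and that

- (P5) $\big|\sum_{t<k}\langle\Delta y^t,A\Delta x^t\rangle\big|\le2S_kS_k'$.

**Lemma 4.** *Under these conditions, $\operatorname{gap}(\bar x,\bar y)\le5\lambda/N$.*

*Proof.* Let $R_k=\langle G^k,x^k\rangle+\Psi_k(x^k)$. Conditions (P1) and (P2) give $R_{k+1}\ge R_k+\langle g^k,x^{k+1}\rangle$. Condition (P1) and convexity give $R_k\le\langle G^k,x\rangle+\Psi_k(x)$ for $x\in\mathcal X$. With $a_k=S_k/\beta$, condition (P3) now yields
$$\sum_{t<k}\langle g^t,x^{t+1}-x\rangle\le\lambda(2-a_k^p).$$
The dual sum satisfies the corresponding bound with $a_k'=S_k'/\beta'$. By (5), $|\Phi^0|\le1$ and $|\Phi^k|\le4$. Thus (4) gives, for all $x\in\mathcal X$ and $y\in\mathcal Y$,
$$\sum_{t<k}\big[\mathcal L(x^{t+1},y)-\mathcal L(x,y^{t+1})\big]\le\lambda\big(4-a_k^p-(a_k')^q\big)+\beta\beta'(5+2a_ka_k').$$
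Suppose inductively that $a_{k-1},a_{k-1}'\le5$. Then $a_k,a_k'\le7$ by (P4), so the right side is at most $\lambda(5-a_k^p-(a_k')^q)$. The left side is nonnegative when $(x,y)$ is a saddle point. Hence $a_k,a_k'\le5$, which closes the induction. For $k=N$, divide by $N$ and maximize over $x$ and $y$. ∎

### C.2. Proof of part (a)

We first check that $\varphi_j^k$ is convex. Let $v(z)=\sqrt{(v_j^k)^2+(z-x_j^k)^2}$, which is 1-Lipschitz. On either side of zero, $\mu=|z|+v(z)$ is then nondecreasing in $|z|$. By (6), $|\psi_p|$ is a constant multiple of
$$|z|\mu^{p-2}\quad(p\ge2),\qquad(2-p)\mu^{p-1}+(p-1)|z|\mu^{p-2}\quad(p<2).$$
Both expressions are nondecreasing in $|z|$ and in $\mu$ on the region $\mu\ge|z|$. Since $\psi_p$ has the sign of $z$, the map $z\mapsto\psi_p(z,v(z))$ is nondecreasing. Thus $\varphi_j^k$ is convex. Comparing one-sided derivatives also shows that $\partial\varphi_j^k(z)$ is the subdifferential at $z$ of $-U_p(\cdot,v)$, with $v=v(z)$ held fixed.

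Set
$$\Psi_k(x)=-\lambda\beta_p^{-p}\sum_jU_p(x_j,v_j^k),\qquad S_k=\|v^k\|_p,\qquad\beta=\beta_p .$$
By (F1) with $e=0$, $\Psi_k$ is convex. The optimality condition in Line 2 gives (P1) for $k\ge1$. For $k=0$, take $\xi^0=0$.

For (P2), fix a coordinate and write $z=x_j^k$ and $v=v_j^k$. If $v>0$, then $\theta\mapsto-U_p(z+\theta,\sqrt{v^2+\theta^2})$ is convex by (F1). It differs from $-U_p(z+\theta,v)$ by $O(\theta^2)$, so the two functions have the same subgradients at $\theta=0$. The subgradient inequality at $\theta=\Delta x_j^k$ is the required inequality. If $v=0$, the coordinate has never moved, so $z=0$ and $\xi_j^k=0$. The inequality then reads $U_p(\theta,|\theta|)\le0$, which holds because $\beta_p\ge1$.

Condition (P3) follows from (F1) and $\|x\|_p\le1$. Condition (P4) follows from $\|\Delta x^k\|_p\le2$. The dual iterates are treated in the same way.

Finally, (5) says that $\|A\|_{p\to q'}\le1$. The Cauchy–Schwarz inequality over time, Hölder's inequality and (F2) give
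$$\Big|\sum_{t<k}\langle\Delta y^t,A\Delta x^t\rangle\Big|\le S_k'\,\Big\|\Big(\sum_{t<k}|A\Delta x^t|^2\Big)^{1/2}\Big\|_{q'}\le2S_kS_k' .$$
This is (P5), and Lemma 4 applies. ∎

### C.3. Proof of part (b)

Let $\beta=\beta_p(E)$. Following Burkholder, define on $E\times E$
$$U(x,w)=\sup\ \mathbb E\Big[\Big\|w+\sum_k\varepsilon_k\zeta_k\Big\|_E^p-\beta^p\Big\|x+\sum_k\zeta_k\Big\|_E^p\Big],$$
where the supremum is over the sequences allowed in (7). Then $U$ is even, $U(0,0)=0$, and $U(x,w)\ge\|w\|_E^p-\beta^p\|x\|_E^p$. Prepending a two-valued martingale step shows that $z\mapsto U(x+z,w+\varepsilon z)$ is concave for each $\varepsilon\in[-1,1]$.

Midpoint concavity shows that $U$ is finite at each point $(z,z)$, and then at each point $(z+z',z-z')$, that is, everywhere. It is separately concave in $z$ and $z'$, and hence continuous (Rockafellar 1970, Theorem 10.7). Convolution with a narrow even mollifier gives a smooth even function $\widetilde U$ with the same concavity property, such that $|\widetilde U-U|\le\beta^p/2$ when $\|x\|_E\le1$ and $\|w\|_E\le2N$.

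Set
$$W_k=\sum_{t<k}\sigma_t\Delta x^t,\qquad\Psi_k(x)=-\lambda\beta^{-p}\,\mathbb E\,\widetilde U(x,W_k),\qquad S_k=(\mathbb E\|W_k\|_E^p)^{1/p},$$
and let $\xi^k=\nabla\Psi_k(x^k)$. The expectations are over the signs only, so the method is deterministic. The case $\varepsilon=0$ shows that $\Psi_k$ is convex.

Evenness gives $\xi^0=0$, so (P1) holds for $k=0$. Condition (P1) at index $k+1$ is a variational inequality for $x^{k+1}$ on the compact convex set $\mathcal X$, with the continuous map
$$x\mapsto G^{k+1}-\lambda\beta^{-p}\,\mathbb E\,\nabla_1\widetilde U\big(x,W_k+\sigma_k(x-x^k)\big).$$
It has a solution by Brouwer's theorem, and we take one as $x^{k+1}$. This uses $A$ only through $G^{k+1}$.

Concavity for $\varepsilon=\pm1$ gives
$$\widetilde U(x+\Delta,w+\sigma\Delta)\le\widetilde U(x,w)+\langle\nabla_1\widetilde U(x,w),\Delta\rangle+\sigma\langle\nabla_2\widetilde U(x,w),\Delta\rangle .$$
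Averaging over the signs removes the last term and proves (P2). Condition (P3) follows from the bounds on $U$ and $\widetilde U-U$, and (P4) from the triangle inequality.

Construct the dual iterates in the same way, with $W_k'=\sum_{t<k}\sigma_t\Delta y^t$. Then
$$\sum_{t<k}\langle\Delta y^t,A\Delta x^t\rangle=\mathbb E\langle W_k',AW_k\rangle .$$
By (5), the Cauchy–Schwarz inequality and (F3), this has absolute value at most $2\,\mathbb E\|W_k\|_E\,\mathbb E\|W_k'\|_F\le2S_kS_k'$. Thus (P5) holds, and Lemma 4 applies. ∎

### C.4. Proof of part (c)

Let $\nu$ be the dimension in (F4), and let $m=n=2^\nu$. For $1<e<\infty$, define
$$J_eu=n^{-1/e}\big(\langle\sigma,u\rangle\big)_{\sigma\in\{\pm1\}^\nu}.$$
By Khintchine's inequality, there is $C=C(p,q)\ge1$ with $C^{-1}\|u\|\le\|J_eu\|_e\le C\|u\|$ for $e\in\{p,p',q'\}$. Also $J_{p'}^\top J_p=I$.

Given a Euclidean instance $(A_0,b_0)$ as in (F4), set
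$$A=C^{-2}J_{q'}A_0J_{p'}^\top,\qquad b=C^{-3}J_{q'}b_0,\qquad c=0 .$$
Then (5) holds, and $x^*=C^{-1}J_pu^*$ lies in the unit ball and solves $Ax=b$. Each product with $A$ or $A^\top$ can be simulated by one product with $A_0$ or $A_0^\top$. For an output $(x,y)$, put $u=CJ_{p'}^\top x$. Since $\mathcal L(x^*,y)=0$,
$$\operatorname{gap}(x,y)\ge\|Ax-b\|_{q'}\ge C^{-4}\|A_0u-b_0\| .$$
The claim follows from (F4), with $c_{p,q}=c_0C^{-4}$. ∎

## Appendix D. Projection onto a Rescaled Second-Order Cone with Bounds

*Proof of Proposition 1.* Each $|x_j(\lambda)|$ is either constant or the clipping of $d_j|z_j|/(d_j+\lambda)$ to an interval in $[0,\infty)$. It is therefore nonincreasing, while $\lambda|x_j(\lambda)|$ is nondecreasing. Hence $F$ is nonincreasing, and it is clearly continuous.

Let $f$ be half the weighted squared distance to $(z_0,z)$, and let $f^*$ be its minimum on $\mathcal S$. Put $\mu=\lambda\|x(\lambda)\|$. The vector $\lambda x(\lambda)$ is a subgradient of $\mu\|\cdot\|$ at $x(\lambda)$. Thus $(x_0(\lambda),x(\lambda))$ minimizes $f+\mu(\|x\|-x_0)$ over the box, and
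$$f(x_0(\lambda),x(\lambda))+\mu F(\lambda)\le f^* .$$
At the least $\lambda$ with $F(\lambda)\le0$, the point is feasible and $\mu F(\lambda)=0$, so it is optimal.

If $F$ is positive throughout, the points converge by monotonicity to a limit with $f\le f^*$. If $\|x(\lambda)\|\to0$, this limit is feasible because $l_0\ge0$. Otherwise $\mu\to\infty$, and $\mu F(\lambda)\le f^*$ forces $F(\lambda)\to0$. The limit is again feasible, and hence optimal. ∎
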